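# A SHORT PROOF OF STRONG CONVERGENCE FOR A RELAXED EXTRAGRADIENT METHOD BY MEANS OF INVARIANT BALLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng and Wong proved that a relaxed extragradient method in a real Hilbert space converges strongly to a common solution of finitely many variational inequalities, a general system of variational inequalities and a fixed point problem. They assumed that the operators are inverse strongly monotone, that the fixed point mapping is a strict pseudocontraction, that a common solution exists, and that the parameters obey certain control conditions. We give a self-contained proof of their theorem in two steps. First, each ball about the expected limit is mapped into itself by all but finitely many of the iteration maps. Second, these maps are contractions that bring any two orbits together. The proof uses neither boundedness nor asymptotic regularity of the iterates, and no lemma on recursive inequalities. It also permits any contraction constant $\rho<1$ in the viscosity term, in place of $\rho<\frac12$.

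## 1. INTRODUCTION

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. For $A:C\to H$, the symbol $\mathrm{VI}(A,C)$ stands for the set of $x^*\in C$ with

$$\langle Ax^*,x-x^*\rangle\ge0,\qquad\forall x\in C.\tag{1.1}$$

Takahashi and Toyoda [15] gave a weakly convergent iteration for solutions of (1.1) that are also fixed by a nonexpansive mapping, when $A$ is inverse strongly monotone. Ceng, Wang and Yao [6] obtained strong convergence with (1.1) replaced by the following system for a pair $(x^*,y^*)\in C\times C$:

$$\begin{cases}\langle\mu_1B_1y^*+x^*-y^*,\,x-x^*\rangle\ge0,&\forall x\in C,\\ \langle\mu_2B_2x^*+y^*-x^*,\,x-y^*\rangle\ge0,&\forall x\in C.\end{cases}\tag{1.2}$$

Here $B_1,B_2:C\to H$ and $\mu_1,\mu_2>0$. They treated the system through the mapping

$$G=P_C(I-\mu_1B_1)P_C(I-\mu_2B_2),$$

whose fixed point set is written $\mathrm{GSVI}(B_1,B_2,C)$. Ceng and Wong [7] combined these problems in the algorithm

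$$\begin{cases}z_n=Gx_n,\\ y_n=\alpha_nQx_n+(1-\alpha_n)\sum_{i=1}^m\eta_n^iP_C(z_n-\lambda_iA_iz_n),\\ x_{n+1}=\beta_nx_n+(1-\beta_n)[\gamma_ny_n+(1-\gamma_n)Sy_n],\end{cases}\tag{1.3}$$

started at any $x_1\in C$. Their main result reads as follows.

**Theorem 1.1** ([7, Theorem 3.1]). *Let $A_i:C\to H$ be $a_i$-inverse strongly monotone with $0<\lambda_i<2a_i$ $(1\le i\le m)$, and let $B_j:C\to H$ be $b_j$-inverse strongly monotone with $0<\mu_j<2b_j$ $(j=1,2)$. Let $S:C\to C$ be a $k$-strict pseudocontraction and $Q:C\to C$ a $\rho$-contraction, $0\le\rho<\frac12$. Assume that*

$$\Omega:=\bigcap_{i=1}^m\mathrm{VI}(A_i,C)\cap\mathrm{Fix}(S)\cap\mathrm{GSVI}(B_1,B_2,C)\ne\emptyset.\tag{1.4}$$

*Let $\alpha_n,\beta_n,\eta_n^i\in(0,1)$ and $k\le\gamma_n<\gamma<1$ satisfy*

- (a) *$\sum_i\eta_n^i=1$ and $\eta_n^i\to\eta^i\in(0,1)$ for each $i$;*
- (b) *$\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*
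- (c) *$0<\liminf\beta_n\le\limsup\beta_n<1$;*
- (d) *$\gamma_{n+1}-\gamma_n\to0$.*

*Then $\{x_n\},\{y_n\},\{z_n\}$ converge strongly to the point $\bar x=P_\Omega Q\bar x$, and $(\bar x,P_C(\bar x-\mu_2B_2\bar x))$ solves (1.2).*

The proof in [7] has six steps. It bounds the iterates and obtains $x_{n+1}-x_n\to0$ from a lemma of Suzuki [13]. It then estimates the residuals of the individual operators in two rounds, proves a limit superior inequality, and concludes with a recursive inequality of the kind in Xu [16].

Shorter arguments are known for related schemes. Saejung and Wongchan [11] gave one for the earlier theorem of [6]. For operators that vary with $n$, the most economical general method we know is that of Maingé [10]; see Saejung and Yotkaew [12], Aoyama and Kohsaka [1], and Aoyama and Toyoda [2]. It avoids Suzuki's lemma, but it still bounds the orbit and derives a perturbed recursion for $\|x_n-\bar x\|^2$. It then distinguishes two cases, handling one by Xu's lemma and the other by a specially constructed sequence of indices. In [12] both cases are placed inside a lemma on real sequences. The recent analysis of Halpern's iteration in $\mathbb R^n$ by Barros, Guigues, Behling and Santos [3] also passes through lemmas on real sequences.

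We study the maps $T_n$ that send $x_n$ to $x_{n+1}$, rather than the orbit, and show that *each ball about $\bar x$ in $C$ is invariant under $T_n$ for all large $n$*. An orbit started at $\bar x$ at a late time therefore stays close to $\bar x$. Every other orbit approaches this one, because the $T_n$ are contractions and the product of their constants is zero. The resulting proof differs from the earlier ones in these respects.

(i) There is no boundedness step, no comparison of consecutive iterates or parameters, and no estimate of differences of values of $A_i$ or $B_j$. One inequality, (3.5), controls all the residuals.

(ii) There is no perturbed recursion and no division into cases. The lemmas of Suzuki, Xu and Maingé are neither cited nor reproved. In their place we need only $1-t\le e^{-t}$.

(iii) Beyond elementary Hilbert space theory, including weak sequential compactness of balls, only Banach's contraction principle is taken for granted.

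(iv) Theorem 1.1 is obtained in full, with some hypotheses to spare. Any $\rho<1$ is allowed, condition (d) is dropped, and the weights need only have positive lower limits. The condition $\limsup\beta_n<1$ is relaxed to $\sum_n\alpha_n(1-\beta_n)=\infty$.

Several ingredients are borrowed. The facts in Section 2 are standard (see [4]). The observation that residuals are small at steps that move away from the solution underlies Maingé's method, and steps that cross a fixed level are used in [3, Lemma 3.1]. The inner product estimate ending Step 1 is modelled on Browder's argument for implicit approximations [5]; compare also [2, Lemma 2.10]. Comparing two orbits through a product of contraction constants goes back at least to Halpern [8]; see also [14]. The viscosity term is due to Moudafi [9]. Our contribution is the reduction of the whole proof to the invariance of balls, which we have not seen elsewhere. This reduction uses nonexpansiveness between arbitrary points, so it does not replace Maingé's method for merely quasi-nonexpansive mappings.

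## 2. PRELIMINARIES

Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$. For a nonempty closed convex set $K\subset H$, $x\in H$ and $z\in K$, we have

$$z=P_Kx\iff\langle x-z,y-z\rangle\le0\quad\forall y\in K.\tag{2.1}$$

In particular, $\mathrm{VI}(A,C)=\mathrm{Fix}(P_C(I-\lambda A))$ for $\lambda>0$. We also use the identity

$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2.\tag{2.2}$$

A mapping $A$ is *$a$-inverse strongly monotone*, where $a>0$, if $\langle Ax-Ay,x-y\rangle\ge a\|Ax-Ay\|^2$ on its domain. For a mapping $U$ and a constant $c>-1$, consider the condition

$$\|Ux-Uy\|^2\le\|x-y\|^2-c\|(I-U)x-(I-U)y\|^2\quad\text{for all }x,y.\tag{2.3}$$

The mapping is *averaged* if (2.3) holds with some $c>0$, and *nonexpansive* if it holds with $c=0$. It is a *$k$-strict pseudocontraction*, $0\le k<1$, if it holds with $c=-k$. Writing $U=I-(I-U)$ and expanding the left side gives

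$$\text{(2.3) holds}\iff I-U\text{ is }\tfrac{1+c}{2}\text{-inverse strongly monotone}.\tag{2.4}$$

**Lemma 2.1.**

- (i) *If $A$ is $a$-inverse strongly monotone, then $I-\lambda A$ is nonexpansive for $0<\lambda\le2a$ and averaged for $0<\lambda<2a$.*
- (ii) *Metric projections onto nonempty closed convex sets are averaged.*
- (iii) *A composition of averaged mappings is averaged.*

*Proof.* (i) The mapping $\lambda A$ is $(a/\lambda)$-inverse strongly monotone, so (2.4) applies with $c=2a/\lambda-1$.

(ii) For $P=P_K$, two uses of (2.1) give $\langle(I-P)x-(I-P)y,Px-Py\rangle\ge0$. Thus $I-P$ is $1$-inverse strongly monotone, and (2.4) applies with $c=1$.

(iii) Let $U$ and $V$ satisfy (2.3) with a common $c>0$. Put $d=(I-V)x-(I-V)y$ and $e=(I-U)Vx-(I-U)Vy$. Then $d+e=(I-UV)x-(I-UV)y$, and

$$\|UVx-UVy\|^2\le\|x-y\|^2-c\|d\|^2-c\|e\|^2\le\|x-y\|^2-\tfrac c2\|d+e\|^2.\qquad\blacksquare$$

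**Lemma 2.2.** *Let $U:C\to C$ be a strict pseudocontraction, for instance a nonexpansive mapping. If $v_n\in C$, $v_n\rightharpoonup v$ and $v_n-Uv_n\to0$, then $v\in\mathrm{Fix}(U)$. Moreover, $\mathrm{Fix}(U)$ is closed and convex.*

*Proof.* By (2.4), $A=I-U$ is $a$-inverse strongly monotone for some $a>0$. Since $C$ is weakly closed, $v\in C$, and

$$a\|Av-Av_n\|^2\le\langle Av-Av_n,v-v_n\rangle\to0.$$

Hence $Av=0$. This also shows that $\mathrm{Fix}(U)$ is closed. If $Ap=Aq=0$ and $x=tp+(1-t)q$ with $0\le t\le1$, then

$$a\|Ax\|^2\le t\langle Ax,x-p\rangle+(1-t)\langle Ax,x-q\rangle=0,$$

which proves convexity. $\blacksquare$

## 3. STRONG CONVERGENCE THEOREM

The next theorem contains Theorem 1.1, since conditions (b) and (c) there imply $\sum_n\alpha_n(1-\beta_n)=\infty$.

**Theorem 3.1.** *Let $A_i:C\to H$ be $a_i$-inverse strongly monotone with $0<\lambda_i<2a_i$ $(1\le i\le m)$, and let $B_j:C\to H$ be $b_j$-inverse strongly monotone with $0<\mu_j<2b_j$ $(j=1,2)$. Let $S:C\to C$ be a $k$-strict pseudocontraction and $Q:C\to C$ a $\rho$-contraction, $0\le\rho<1$. Assume that the set $\Omega$ in (1.4) is nonempty. Let $\alpha_n,\beta_n\in(0,1)$, $\eta_n^i\in(0,1]$ and $\gamma_n\in[k,1)$ satisfy*

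- (i) *$\sum_i\eta_n^i=1$ for each $n$, and $\liminf_n\eta_n^i>0$ for each $i$;*
- (ii) *$\alpha_n\to0$ and $\sum_n\alpha_n(1-\beta_n)=\infty$;*
- (iii) *$\liminf\beta_n>0$ and $\limsup\gamma_n<1$.*

*Then, for every $x_1\in C$, the sequences $\{x_n\},\{y_n\},\{z_n\}$ in (1.3) converge strongly to the unique point $\bar x$ with $\bar x=P_\Omega Q\bar x$. The pair $(\bar x,\bar y)$, where $\bar y=P_C(\bar x-\mu_2B_2\bar x)$, solves (1.2).*

*Proof.* Put $V_i=P_C(I-\lambda_iA_i)$ and $S_n=\gamma_nI+(1-\gamma_n)S$. By Lemma 2.1, $G$ and the $V_i$ are averaged. By the same lemma, $S_n=I-(1-\gamma_n)(I-S)$ is nonexpansive, because $I-S$ is $\frac{1-k}2$-inverse strongly monotone and $0<1-\gamma_n\le1-k$. Define self-mappings of $C$ by

$$Y_n=\alpha_nQ+(1-\alpha_n)\sum_{i=1}^m\eta_n^iV_iG,\qquad T_n=\beta_nI+(1-\beta_n)S_nY_n.$$

Then $y_n=Y_nx_n$ and $x_{n+1}=T_nx_n$, and the Lipschitz constants satisfy

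$$\mathrm{Lip}(Y_n)\le1-(1-\rho)\alpha_n,\qquad\mathrm{Lip}(T_n)\le1-(1-\rho)\alpha_n(1-\beta_n).\tag{3.1}$$

The set $\Omega$ consists of the common fixed points of $G,V_1,\dots,V_m,S$, so it is closed and convex by Lemma 2.2. The contraction $P_\Omega Q$ therefore has a unique fixed point $\bar x$, which lies in $\Omega$. Since $G\bar x=\bar x$, we have $\bar x=P_C(\bar y-\mu_1B_1\bar y)$. By (2.1), this equation and the definition of $\bar y$ are exactly (1.2).

We may assume that $\bar x=0$. To see this, replace $C$ by $C-\bar x$ and each self-mapping $U$ by $U(\cdot+\bar x)-\bar x$; this preserves compositions, convex combinations, Lipschitz constants and (2.3). Now $G$, $V_i$ and $S_n$ fix $0$, and $Y_n(0)=\alpha_nq$, where $q=Q(0)$. By (2.1),

$$\langle q,w\rangle\le0,\qquad\forall w\in\Omega.\tag{3.2}$$

By (2.3), there is $c>0$ such that

$$\|Ux\|^2\le\|x\|^2-c\|x-Ux\|^2,\qquad\forall x\in C,\quad U\in\{G,V_1,\dots,V_m\}.\tag{3.3}$$

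Fix $r>0$, and let $D=\{x\in C:\|x\|\le r\}$.

**Step 1.** *$T_n(D)\subset D$ for all sufficiently large $n$.*

Otherwise, for infinitely many $n$ there is $w_n\in D$ with $\|T_nw_n\|>r$. Choose a subsequence of these indices along which $w_n$ converges weakly, say to $w$. All limits in this step are taken along that subsequence. Put $u_n=Gw_n$ and $v_n=Y_nw_n$.

From (2.2) and $\|S_nv_n\|\le\|v_n\|$ we get

$$r^2<\|T_nw_n\|^2\le\beta_nr^2+(1-\beta_n)\big(\|v_n\|^2-\beta_n\|w_n-S_nv_n\|^2\big),$$

and hence

$$r^2+\beta_n\|w_n-S_nv_n\|^2<\|v_n\|^2.\tag{3.4}$$

We have $\|Qw_n\|\le M:=\|q\|+r$. Convexity of $\|\cdot\|^2$, followed by (3.3) for the $V_i$ and for $G$, gives

$$\begin{aligned}\|v_n\|^2&\le\alpha_nM^2+\sum_i\eta_n^i\|V_iu_n\|^2\\&\le\alpha_nM^2+r^2-c\|w_n-u_n\|^2-c\sum_i\eta_n^i\|u_n-V_iu_n\|^2.\end{aligned}$$

Together with (3.4), this yields

$$\beta_n\|w_n-S_nv_n\|^2+c\|w_n-u_n\|^2+c\sum_i\eta_n^i\|u_n-V_iu_n\|^2\le\alpha_nM^2.\tag{3.5}$$

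By (i)–(iii), every norm on the left tends to zero. Consequently

$$v_n-w_n=\alpha_n(Qw_n-w_n)+(1-\alpha_n)\sum_i\eta_n^i(V_iu_n-w_n)\to0,$$

and then $v_n-Sv_n=(v_n-S_nv_n)/(1-\gamma_n)\to0$. Thus $w_n$, $u_n$ and $v_n$ all converge weakly to $w$. Apply Lemma 2.2 to $G$ along $w_n$, to each $V_i$ along $u_n$, and to $S$ along $v_n$. It follows that $w\in\Omega$.

On the other hand, $\|w_n\|\le r<\|v_n\|$ by (3.4), so (3.1) gives

$$\begin{aligned}\|v_n\|^2&=\langle Y_nw_n-Y_n(0),v_n\rangle+\alpha_n\langle q,v_n\rangle\\&\le\big(1-(1-\rho)\alpha_n\big)\|v_n\|^2+\alpha_n\langle q,v_n\rangle.\end{aligned}$$

Therefore $\langle q,v_n\rangle\ge(1-\rho)r^2$. In the limit $\langle q,w\rangle\ge(1-\rho)r^2>0$, which contradicts (3.2).

**Step 2.** *The sequences $\{x_n\},\{y_n\},\{z_n\}$ converge strongly to $0$.*

Choose $N$ with $T_n(D)\subset D$ for all $n\ge N$. For these $n$, the point $T_n\cdots T_N(0)$ lies in $D$, while $x_{n+1}=T_n\cdots T_N(x_N)$. By (3.1) and $1-t\le e^{-t}$,

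$$\|x_{n+1}\|\le r+\|x_N\|\exp\Big(-(1-\rho)\sum_{j=N}^n\alpha_j(1-\beta_j)\Big).$$

Condition (ii) gives $\limsup\|x_n\|\le r$. Since $r>0$ was arbitrary, $x_n\to0$. Finally, $\|z_n\|\le\|x_n\|\to0$ and $\|y_n\|\le\|x_n\|+\alpha_n\|q\|\to0$. $\blacksquare$

The two consequences drawn in [7] carry over to these hypotheses. The first concerns a fixed anchor and a nonexpansive $S$.

**Theorem 3.2.** *In the setting of Theorem 3.1, let $S$ be nonexpansive, let $\gamma_n=0$ for all $n$, and let $Q$ be the constant mapping with value $u\in C$. Then $\{x_n\},\{y_n\},\{z_n\}$ converge strongly to $\bar x=P_\Omega u$, and $(\bar x,P_C(\bar x-\mu_2B_2\bar x))$ solves (1.2).*

*Proof.* Apply Theorem 3.1 with $k=\rho=0$. $\blacksquare$

The second concerns finitely many strict pseudocontractions.

**Theorem 3.3.** *Let $R_i:C\to C$ be a $k_i$-strict pseudocontraction with $0<\lambda_i<1-k_i$ $(1\le i\le m)$. Take $B_j,\mu_j,S,Q$ and the control sequences as in Theorem 3.1, and assume that*

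$$\Omega':=\bigcap_{i=1}^m\mathrm{Fix}(R_i)\cap\mathrm{Fix}(S)\cap\mathrm{GSVI}(B_1,B_2,C)\ne\emptyset.$$

*Replace the second line of (1.3) by*

$$y_n=\alpha_nQx_n+(1-\alpha_n)\sum_{i=1}^m\eta_n^i\big((1-\lambda_i)z_n+\lambda_iR_iz_n\big).$$

*Then $\{x_n\},\{y_n\},\{z_n\}$ converge strongly to the point $\bar x=P_{\Omega'}Q\bar x$, and $(\bar x,P_C(\bar x-\mu_2B_2\bar x))$ solves (1.2).*

*Proof.* By (2.4), $A_i=I-R_i$ is $\frac{1-k_i}2$-inverse strongly monotone. Convexity of $C$ gives $P_C(I-\lambda_iA_i)=(1-\lambda_i)I+\lambda_iR_i$. Hence $\mathrm{VI}(A_i,C)=\mathrm{Fix}(R_i)$, and Theorem 3.1 applies. $\blacksquare$

## REFERENCES

1. K. Aoyama and F. Kohsaka, Viscosity approximation process for a sequence of quasinonexpansive mappings, *Fixed Point Theory Appl.*, **2014** (2014), Article 17.
2. K. Aoyama and M. Toyoda, Approximation of common fixed points of strongly nonexpansive sequences in a Banach space, arXiv:1804.10757.
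3. P. Barros, V. Guigues, R. Behling and L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451.
4. H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.
5. F. E. Browder, Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces, *Arch. Rational Mech. Anal.*, **24** (1967), 82–90.
6. L.-C. Ceng, C.-Y. Wang and J.-C. Yao, Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities, *Math. Methods Oper. Res.*, **67** (2008), 375–390.
7. L.-C. Ceng and M.-M. Wong, Relaxed extragradient method for finding a common element of systems of variational inequalities and fixed point problems, *Taiwanese J. Math.*, **17** (2013), 701–724.
8. B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.*, **73** (1967), 957–961.
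9. A. Moudafi, Viscosity approximation methods for fixed-points problems, *J. Math. Anal. Appl.*, **241** (2000), 46–55.
10. P.-E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, *Set-Valued Anal.*, **16** (2008), 899–912.
11. S. Saejung and K. Wongchan, A note on Ceng–Wang–Yao's result, *Math. Methods Oper. Res.* (2011), doi:10.1007/s00186-010-0339-9.
12. S. Saejung and P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, *Nonlinear Anal.*, **75** (2012), 742–750.
13. T. Suzuki, Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals, *J. Math. Anal. Appl.*, **305** (2005), 227–239.
14. T. Suzuki, Moudafi's viscosity approximations with Meir–Keeler contractions, *J. Math. Anal. Appl.*, **325** (2007), 342–352.
15. W. Takahashi and M. Toyoda, Weak convergence theorems for nonexpansive mappings and monotone mappings, *J. Optim. Theory Appl.*, **118** (2003), 417–428.
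16. H.-K. Xu, Iterative algorithms for nonlinear operators, *J. London Math. Soc.* (2), **66** (2002), 240–256.
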